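# How Many Iterations Does a Private Newton Step Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method minimizes a quadratic in one iteration. We determine what the same task costs when every iteration is privatized, as in the second-order methods of Ganesh, Haghifam, Steinke and Thakurta. We require $\rho$-zCDP for all datasets of $n$ convex, $L_0$-Lipschitz, $L_1$-smooth losses with Hessians of rank at most $r$, on a ball of radius $D$ in $\mathbb R^d$. We require accuracy only when the average loss is quadratic. For polynomially large $d$ and $n$, we show that the best excess loss after $T$ iterations is

$$\Theta\left(\frac{\sqrt d}{n\sqrt\rho}\left(L_0D+L_1D^2\,\frac{\sqrt{\min\{r,T\}}}{T^2}\right)\right).$$

Reaching the optimal private excess loss therefore takes $\Theta((L_1D/L_0)^{2/3})$ iterations for full-rank Hessians and $\Theta((L_1D/L_0)^{1/2})$ for rank-one Hessians. The lower bound allows arbitrary private mechanisms, momentum, adaptive privacy budgets and derivatives of every order.

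## 1 Introduction

In private convex optimization, a dataset consists of convex losses $f_1,\dots,f_n$ on a set $\mathcal W$. The task is to approximately minimize $\ell=\frac1n\sum_i f_i$ under differential privacy (DP). Let $\alpha=\sqrt d/(n\sqrt\rho)$. The optimal excess loss is of order $\alpha L_0D$ for convex losses and $\alpha^2L_0^2/\mu$ for $\mu$-strongly convex losses [BST14]. Neither rate involves the smoothness $L_1$.

Ganesh, Haghifam, Steinke and Thakurta [GHST23] proposed using curvature to reach these rates in few iterations. Their methods evaluate $\ell$, $\nabla\ell$ and $\nabla^2\ell$ at the current iterate and pass the result through a private mechanism. After a burn-in, their cubic Newton method needs only $O(\log\log n)$ iterations. Its excess loss bound, however, has $(L_0+L_1D)^2$ in place of $L_0^2$. The reason is that one record can change the gradient of a quadratic model by $L_1D/n$, although it changes the true gradient by at most $L_0/n$. The ratio

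$$\Lambda=L_1D/L_0$$

is often large. For the logistic loss it is proportional to the norm bound on the predictor.

This paper asks two questions. *Can a better mechanism remove the dependence on $\Lambda$ while keeping the iteration count of Newton's method?* And, as [GHST23] also ask, *how should a Hessian be privatized?* We answer both in the case most favourable to Newton's method, where $\ell$ is exactly quadratic.

### 1.1 A Tight Lower Bound for Private Second-Order Methods

The answer to the first question is no. When $d$ and $n$ are polynomially large, the minimax excess loss of $T$ privatized iterations is

$$\mathcal E_T=\Theta\left(\alpha L_0D+\alpha L_1D^2\,\frac{\sqrt{\min\{r,T\}}}{T^2}\right),\tag{1}$$

with no hidden logarithms. The resulting iteration counts are as follows.

| Setting | Iterations to reach $O(\alpha L_0D)$ on a quadratic |
|---|---|
| No privacy | $1$ |
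| Private, rank-one Hessians | $\Theta(\Lambda^{1/2})$ |
| Private, rank-$r$ Hessians | $\Theta(\min\{r^{1/4}\Lambda^{1/2},\ \Lambda^{2/3}\})$ |
| Private, full-rank Hessians | $\Theta(\Lambda^{2/3})$ |

The lower bound (Section 4) is our main contribution. Classical oracle lower bounds hide part of the objective from the algorithm. Here the first oracle answer determines the whole objective, and the mechanism may compute its minimizer exactly. The difficulty comes entirely from what the mechanism may release.

### 1.2 Optimal Ways to Privatize the Hessian

Two algorithms together attain (1) (Section 5). When $r\le T$, it is optimal to add Gaussian noise to the Hessian once and reuse it as a preconditioner. When $r\ge T$, it is optimal to privatize each step, with noise that scales with the length of the step.

## 2 Related Work

Avella-Medina, Bradshaw and Loh [ABL21] privatize Newton's method by perturbing the Hessian, whereas [GHST23] privatize the step. Their convergence results are upper bounds. The closest lower bounds are those of Menart and Nikolov [MN25], whose private-oracle model also passes each oracle answer through a zCDP mechanism. They count per-record gradient evaluations, and their private-oracle bound concerns nonsmooth losses. We know of no earlier iteration lower bound in which privacy limits the use of an exact Hessian.

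For Hessians with operator-norm error $\delta$, an $\Omega(\delta D^2/T^2)$ lower bound is known [AKG+24, CLL+26]. There the error is adversarial, so the oracle can simply withhold the Hessian of a $\delta$-smooth function. In our setting the algorithm sees the Hessian and chooses which nonlinear functions of it to release.

For gradient queries alone, randomized lower bounds on quadratics appear in [Sim18, BHSW20, DEM26, Sha26]. We take the use of Wishart instances from Braverman, Hazan, Simchowitz and Woodworth [BHSW20]. Dorn et al. [DDL+26] use the conditional Wishart density for function-value queries. These works do not allow side information computed from the whole matrix.

## 3 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be the ball of radius $D$ around the origin, and let $\Pi_{\mathcal W}$ be the projection onto it. Norms are Euclidean or operator norms. A *record* is a twice continuously differentiable convex function $f$ that satisfies

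$$\|\nabla f\|\le L_0,\qquad\|\nabla^2f\|\le L_1,\qquad\operatorname{rank}\nabla^2f\le r\qquad\text{on }\mathcal W,$$

where $1\le r\le d$. A dataset is an $n$-tuple of records, and it is *quadratic* if its average $\ell$ is. Two datasets are *neighbours* if one arises from the other by replacing a record with the zero function. Allowing arbitrary replacements changes only constants. Throughout, $\Lambda\ge1$ and $s=\min\{r,T\}$.

**Definition 3.1** ([BS16]). Two laws are *$\delta$-close* if, for every $\lambda>1$, both Rényi divergences of order $\lambda$ between them are at most $\lambda\delta^2$. A mechanism is *$\rho$-zCDP* if its output laws on neighbouring datasets are $\sqrt\rho$-close.

**Definition 3.2.** A *private second-order method with $T$ iterations* starts from a data-independent seed $Y_0$. In iteration $t$:

1. It chooses a point $w_t\in\mathcal W$ and a budget $\rho_t\ge0$ as functions of the history $Y_{<t}$.
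2. It draws a message $Y_t\sim M_t\big(Y_{<t};\,\ell(w_t),\nabla\ell(w_t),\nabla^2\ell(w_t)\big)$. For every fixed history, this step must be $\rho_t$-zCDP.

The budgets always satisfy $\sum_t\rho_t\le\rho$. The output $\hat w\in\mathcal W$ is a function of the transcript $Y_{\le T}$. Messages lie in arbitrary standard Borel spaces, and all maps are measurable.

Let $\mathcal E_T$ be the infimum, over such methods, of the worst-case value of $\mathbb E[\ell(\hat w)]-\min_{\mathcal W}\ell$ over quadratic datasets.

The definition covers the meta algorithm of [GHST23, Alg. 1] with any solver that is private for these records. It also covers full-batch DP gradient descent, its accelerated variants, and the Hessian-based double-noise method of [GHST23], when their iterates are kept in $\mathcal W$. It does not cover methods that keep raw oracle answers between iterations or that inspect individual records.

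## 4 Lower Bound for the Class of Quadratic Objectives

We first describe the idea. Draw the Hessian $H$ from a Wishart distribution, whose density contains a large power of $\det H$. An accurate output is a direction of very small curvature. Suppose that $\Pi$ projects onto the span of the queries and the output. For a suitably small $\eta$, the matrix $H+\eta\Pi$ is then exponentially more likely than $H$.

On the other hand, the same transcript can be generated from $H+\eta\Pi$. The gradient answers can be reproduced because $\Pi w_t$ is known at time $t$, even though $\Pi$ is not. The Hessian answers change by a small low-rank matrix, and privacy limits the effect of this change. Since total probability is at most one, accurate outputs must be rare.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Assume that*

$$\rho\le1,\qquad d\ge CT^4\log^3(2\Lambda T),\qquad n\ge10d/r,$$

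*and let*

$$0<\mu\le\frac c{T^2}\min\left\{\alpha L_1\sqrt s,\ \frac{rL_0}{dD}\right\}.\tag{2}$$

*For every private second-order method with $T$ iterations, there is a dataset of quadratic records whose average is $\mu$-strongly convex and for which*

$$\Pr\left[\ell(\hat w)-\min_{\mathcal W}\ell>\frac{\mu D^2}{2048}\right]\ge0.9.$$

The proof is in Appendix B.

**Remark 4.2** (Comparison with [GHST23, Thm. 4.2]). That theorem assumes strong convexity and a Lipschitz Hessian for every record. Its proof needs these two properties only for the average, and its privacy analysis needs only $L_0$ and $L_1$. Its analysis therefore extends to our setting. Take $r=d$, $\alpha\Lambda\sqrt T\le1$ and $\mu=c\alpha L_1/T^{3/2}$. Theorem 4.1 then gives excess loss

$$\Omega\left(\frac d{\mu\rho n^2}\cdot\frac{(L_1D)^2}{T^3}\right).$$

Thus, in a guarantee valid for all $\mu$, no solver can shrink the term $(L_1D)^2$ by more than a factor $O(T^3)$. Here $\mu$ decreases with $n$. We make no claim about fixed $\mu$ as $n\to\infty$.

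**Remark 4.3** (Higher derivatives). Every dataset used in the proof is exactly quadratic near the query point. The theorem therefore holds even if the mechanism receives the derivatives of $\ell$ of all orders at $w_t$.

## 5 Optimal Algorithms

We describe the algorithms in units where $L_0=D=1$ and $L_1=\Lambda$. These are obtained by replacing each $f$ with $f(D\,\cdot)/(L_0D)$. Both algorithms use the averaging scheme of [Cut19]. Let $A_t=t(t+1)/2$ and $x_0=v_0=0$, and define

$$X_t(u)=\frac{A_{t-1}x_{t-1}+tu}{A_t}.$$

### 5.1 Algorithm Description

Algorithm 1 runs noisy gradient descent on the local model, like the solver of [GHST23], inside a gradient sliding scheme [Lan16]. Its noise depends on the current step length rather than on $D$. Related calibrations appear in [ABG+23, GHST23].

> **Algorithm 1: Privatize the step.**
> Set $1/\gamma=\alpha T^2+2\alpha\Lambda\sqrt T$, $N=\lceil T(\gamma T+2)^2\rceil$ and $u_0^N=0$. For $t=1,\dots,T$:
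>
> 1. Query the gradient $g_t$ and Hessian $H_t$ at $X_t(v_{t-1})$. Set $u_t^0=u_{t-1}^N$.
> 2. For $i=0,\dots,N-1$, let $e=u_t^i-v_{t-1}$, draw $\xi\sim\mathcal N\big(0,\frac{NT(t+2\Lambda\|e\|)^2}{2\rho n^2}I\big)$, and set
> $$u_t^{i+1}=\Pi_{\mathcal W}\Big(u_t^i-\tfrac1N\big[\gamma\big(tg_t+\tfrac{t^2}{A_t}H_te+\xi\big)+e\big]\Big).$$
> 3. Set $v_t=\frac1N\sum_{i<N}u_t^i$ and $x_t=X_t(v_t)$.
>
> Output $x_T$.

Algorithm 2 releases one noisy Hessian, as in [DTTZ14, ABL21]. It corrects the resulting error with an extragradient step [Nem04].

> **Algorithm 2: Privatize the Hessian once.**
> Set $K=\lfloor T/2\rfloor$ and $1/\gamma=\alpha K^2+9\alpha\Lambda\sqrt r$. Let all $\xi_t,\xi_t'$ be independent $\mathcal N(0,\frac{2K}{\rho n^2}I)$ vectors.
> With the first query, also release $\tilde H=\nabla^2\ell(0)+\frac{\Lambda\sqrt r}{2n\sqrt\rho}(\Xi+\Xi^\top)$, where $\Xi$ has independent standard Gaussian entries. For $t=1,\dots,K$:
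>
> 1. Release $\tilde g_t=\nabla\ell(X_t(v_{t-1}))+\xi_t$.
> 2. Let $u_t$ minimize $\gamma t\langle\tilde g_t,u\rangle+\frac12(u-v_{t-1})^\top\big(I+\frac{\gamma t^2}{A_t}\tilde H\big)(u-v_{t-1})$ over $\mathcal W$. Set $x_t=X_t(u_t)$.
> 3. Release $\tilde g_t'=\nabla\ell(x_t)+\xi_t'$ and set $v_t=\Pi_{\mathcal W}(v_{t-1}-\gamma t\tilde g_t')$.
>
> Output $x_K$.

### 5.2 Convergence Results

**Theorem 5.1.** *Both algorithms are private second-order methods with at most $T$ iterations. On every quadratic dataset, the expected excess loss is*

- *(a) at most $4\alpha L_0D+8\alpha L_1D^2/T^{3/2}$ for Algorithm 1;*
- *(b) $O(\alpha L_0D+\alpha L_1D^2\sqrt r/T^2)$ for Algorithm 2, if $2\le T\le d$;*
- *(c) $O(\alpha L_0D+L_0D/T^2)$ for Algorithm 2 run with $\tilde H=0$ and $1/\gamma=\alpha K^2+3$, if $T\ge2$.*

Part (c) is the known rate of private accelerated gradient descent [GHST23, App. B]. Combining Theorems 4.1 and 5.1 gives the characterization. The proofs are in Appendix C.

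**Theorem 5.2.** *Let $\rho\le1$ and $d\ge CT^4\log^3(2\Lambda T)$.*

- *(i) If $n\ge\Lambda d^{3/2}/\sqrt{r\rho}$, then (1) holds.*
- *(ii) If $r=d$, then for every $n\ge\sqrt{d/\rho}$,*
$$\mathcal E_T=\Theta\left(\alpha L_0D+\min\left\{\frac{\alpha L_1D^2}{T^{3/2}},\ \frac{L_0D}{T^2}\right\}\right).$$

**Remark 5.3.** The table in Section 1.1 follows from (i) by solving $T^2/\sqrt{\min\{r,T\}}\asymp\Lambda$. The dimension condition holds throughout the relevant range of $T$ once $d$ is a large enough multiple of $\Lambda^3$.

**Remark 5.4** (When Hessians stop helping). By (ii), the full-rank iteration count in high dimension is $\Theta(\min\{\Lambda^{2/3},\alpha^{-1/2}\})$. For $\Lambda\ge\alpha^{-3/4}$, exact Hessians therefore save at most a constant factor over a first-order method, even on quadratics.

## 6 Future Directions

Our lower bound concerns methods that privatize each answer of the average-loss oracle. It does not apply to methods with hidden intermediate iterates, such as localization [FKT20], or to methods that clip individual records. Determining the tradeoff in those models is a natural next step. Also, the logistic loss has $r=1$ and $\Lambda=D/4$, but our hard datasets are not logistic regression instances. We do not know whether a mechanism tailored to the logistic link can beat the rank-one bound.

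## A Notation and Standard Facts

In the appendices, $L_0=D=1$ and $L_1=\Lambda$. We write $\|x\|_H^2=x^\top Hx$.

Let $X$ be an $m\times d$ standard Gaussian matrix with $m\ge d$. By [DS01, Thm. II.13], for $x\ge0$ each of the inequalities

$$\sigma_{\min}(X)\ge\sqrt m-\sqrt d-x,\qquad\sigma_{\max}(X)\le\sqrt m+\sqrt d+x\tag{3}$$

fails with probability at most $e^{-x^2/2}$.

### A.1 Properties of zCDP

Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}I)$ to a query of Euclidean sensitivity $\Delta$ is $\rho$-zCDP [BS16]. We also need the following facts.

**Lemma A.1.**

- *(a) If consecutive laws in $\mathbb P_0,\dots,\mathbb P_m$ are $\delta$-close, then $\mathbb P_0$ and $\mathbb P_m$ are $m\delta$-close.*
- *(b) If $\mathbb P$ and $\mathbb Q$ are $\delta$-close, they are mutually absolutely continuous. For every event $\mathcal A$ and every $x>0$,*
$$\mathbb P(\mathcal A)\le e^{\delta^2}\mathbb Q(\mathcal A)^{1/2},\qquad\mathbb P\Big(\log\tfrac{d\mathbb P}{d\mathbb Q}>\delta^2+2\delta\sqrt x\Big)\le e^{-x}.$$
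- *(c) Suppose that, given any history, the $t$-th steps of two processes are $\delta_t$-close, where $\delta_t$ may depend on the history. If $\sum_t\delta_t^2\le\delta^2$ always, then the two transcript laws are $\delta$-close.*

*Proof.* Part (a) is group privacy [BS16, Prop. 1.9], applied to the mechanism on $\{0,1\}^m$ that samples from $\mathbb P_j$ when its input has $j$ ones.

In (b), the first bound is Cauchy–Schwarz with $\lambda=2$. The second is Markov's inequality for $(d\mathbb P/d\mathbb Q)^{\lambda-1}$ with $\lambda=1+\sqrt x/\delta$.

For (c), as in [FZ21], let $R_t$ be the likelihood ratio of the first $t$ steps. Then $R_t^\lambda\exp(-\lambda(\lambda-1)\sum_{i\le t}\delta_i^2)$ is a supermartingale under the law in the denominator, which gives the claim. ∎

## B Appendix of Section 4

We prove Theorem 4.1. Constants hidden in $O(\cdot)$ and $\asymp$ do not depend on $c$ or $C$. We take $c$ sufficiently small and $C$ sufficiently large.

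### B.1 Distance Between Oracle Answers

Call a triple $(a,g,B)$ *tame* if $a\in\mathbb R$, $\|g\|\le1/8$ and $0\preceq B\preceq\frac r{32d}I$.

**Lemma B.1.** *Let $(a,g,B)$ and $(a',g',B')$ be tame. Suppose that the positive and negative parts of $B'-B$ each have rank at most $r$. Then, for every history, the output laws of $M_t$ on these two triples are $m\sqrt{\rho_t}$-close, where*

$$m=3+n\|g-g'\|+2n\|B-B'\|/\Lambda.$$

*Proof.* Write $w=w_t$. Fix an even, convex, infinitely differentiable $\psi:\mathbb R\to\mathbb R$ with $\psi(x)=x^2/2$ near zero, $|\psi'|\le1$ and $\psi''\le1$. The function $\psi(\|\cdot\|)$ is 1-Lipschitz, and its Hessian lies between $0$ and $I$. For $0\preceq E\preceq\Lambda I$ of rank at most $r$, define

$$\phi_E(x)=\Lambda^{-1}\psi\big(\sqrt\Lambda\,\|E^{1/2}(x-w)\|\big).$$

Then $\|\nabla\phi_E\|\le1$ and $0\preceq\nabla^2\phi_E\preceq E$, so $\phi_E$ is a record. Near $w$ it equals $\frac12\|x-w\|_E^2$.

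By replacing zero records, we can therefore make two kinds of change to the oracle answer at $w$.

- We can add any $F\succeq0$ of rank at most $r$ to the Hessian, using at most $1+n\|F\|/\Lambda$ records $\phi_E$.
- We can add any number to the value and any vector $y$ to the gradient, using at most $1+n\|y\|$ affine records.

Split the Hessian of a tame triple spectrally into $\lceil d/r\rceil\le2d/r$ pieces of rank at most $r$. This shows that the triple is the answer of a dataset with at most $1+n/8+2d/r+n/16$ nonzero records.

Take such a dataset for $(a,g,B)$. Add $(a'-a,\,g'-g)$ and the positive part of $B'-B$, one record at a time. Separately, take such a dataset for $(a',g',B')$ and add the negative part of $B'-B$. Each sequence uses at most $3+2d/r+15n/32\le n$ nonzero records.

The two sequences end at the same oracle answer and have at most $m$ steps in total. Since $M_t$ sees only the answer, Lemma A.1(a) applies. ∎

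### B.2 The Hard Distribution

Let $b=\lceil(T+1)/s\rceil$ and $q=bs$, so that $T+1\le q\le2T$. Set

$$k=\Big\lfloor\frac d{350q}\Big\rfloor,\qquad\theta=\frac kd,\qquad h=\frac kb,$$

$$\beta=\frac{16\mu}{\theta^2},\qquad\eta=1120\mu=70\beta\theta^2,\qquad\tau=\beta\sqrt{\theta^3/32}.$$

Then $\theta\asymp1/T$ and $h\asymp sd/T^2$. Also $\eta,\tau\le\beta$. By (2), we have $\beta\le r/(320d)$ when $c$ is small.

Let $X$ be a $(d+k+1)\times d$ standard Gaussian matrix, and define

$$H=\frac\beta dX^\top X,\qquad\ell_H(w)=\tfrac12w^\top Hw-\tau\langle e_1,w\rangle,\qquad w^\star=\tau H^{-1}e_1.$$

On positive definite matrices, $H$ has the Wishart density

$$\pi(H)\propto(\det H)^{k/2}\exp\Big(-\frac d{2\beta}\operatorname{tr}H\Big).\tag{4}$$

Call $H$ *good* if

$$\mu I\preceq H\preceq9\beta I,\qquad\|w^\star\|_H^2\le\mu,\qquad\|w^\star\|\ge1/16.$$

**Lemma B.2.** *The matrix $H$ is good with probability at least $0.9$. For good $H$, we have $w^\star\in\mathcal W$, and $\ell_H$ is the average of $n$ quadratic records.*

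*Proof.* Since $d+k+1\le2d$, we have $\sqrt{d+k+1}-\sqrt d\ge0.4k/\sqrt d$. Apply the two bounds in (3) with $x=k/(7\sqrt d)$ and $x=\sqrt d/2$, respectively. This gives $\mu I\preceq H\preceq9\beta I$, except with probability $e^{-k^2/(98d)}+e^{-d/8}$. That probability is small because $k^2/d\asymp d/T^2$.

Write $X=[x_1,X_2]$ and $y=(X_2^\top X_2)^{-1}X_2^\top x_1$. Block inversion gives

$$(H^{-1})_{11}=\frac d{\beta\|x_1-X_2y\|^2},\qquad H^{-1}e_1=(H^{-1})_{11}\,(1,-y).$$

The squared residual $\|x_1-X_2y\|^2$ has law $\chi^2_{k+2}$. Given $X_2$, the vector $y$ is centred Gaussian with covariance $(X_2^\top X_2)^{-1}$. So $\|y\|^2$ has the law of $g^\top(X_2^\top X_2)^{-1}g$ for an independent standard Gaussian $g$. By rotation invariance and the same block formula, this is a ratio $\chi^2_{d-1}/\chi^2_{k+3}$.

Chebyshev's inequality now gives, with probability $1-O(1/k)$,

$$\frac1{2\beta\theta}\le(H^{-1})_{11}\le\frac2{\beta\theta},\qquad\|y\|^2\ge\frac1{2\theta}.$$

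On this event, $\|w^\star\|_H^2=\tau^2(H^{-1})_{11}\le\mu$ and $\|w^\star\|^2\ge\tau^2/(8\beta^2\theta^3)=1/256$. This proves the first claim.

For good $H$, we have $\|w^\star\|^2\le\|w^\star\|_H^2/\mu\le1$. To build the dataset, split $H$ spectrally into at most $2d/r$ pieces of rank at most $r$. Each piece needs at most $1+9n\beta$ homogeneous quadratic records with Hessian norm at most 1. The linear term needs at most $1+n\tau$ records. The total is at most $n$, and we fill the rest with zeros. ∎

### B.3 An Accurate Output Increases a Determinant

Apply Gram–Schmidt to $w_1,\dots,w_T,\hat w$. Whenever a vector is linearly dependent on its predecessors, choose the next orthonormal vector by a fixed measurable rule. Extend the result in the same way to orthonormal vectors $z_1,\dots,z_q$.

Partition $\{1,\dots,q\}$ into $b$ fixed blocks of size $s$. For a block $S$, let $\Pi_S=\sum_{j\in S}z_jz_j^\top$. Define the set of transcripts

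$$\mathcal A_{H,S}=\Big\{\log\det(H+\eta\Pi_S)-\log\det H\ge\frac{\log2}b\Big\}.$$

**Lemma B.3.** *If $H$ is good and $\ell_H(\hat w)-\ell_H(w^\star)\le\mu/2048$, then the transcript lies in $\mathcal A_{H,S}$ for some block $S$.*

*Proof.* The hypothesis gives $\|\hat w-w^\star\|_H\le\sqrt\mu/32$, and hence $\|\hat w-w^\star\|\le1/32$. Therefore $\|\hat w\|\ge1/32$ and $\|\hat w\|_H\le33\sqrt\mu/32$. It follows that

$$\|\hat w\|_H^2\le1089\mu\|\hat w\|^2\le\eta\|\hat w\|^2.$$

Let $Z=[z_1,\dots,z_q]$. All eigenvalues of $I+\eta H^{-1/2}ZZ^\top H^{-1/2}$ are at least 1. Testing on $H^{1/2}\hat w$ shows that one of them is at least 2. Thus

$$2\le\det(I+\eta Z^\top H^{-1}Z)\le\prod_S\det(I+\eta Z_S^\top H^{-1}Z_S)=\prod_S\frac{\det(H+\eta\Pi_S)}{\det H}.$$

The middle step is Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. One of the $b$ factors is therefore at least $2^{1/b}$. ∎

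### B.4 A Transcript-Dependent Change of Hessian

Fix a block $S$. Since $w_t$ is orthogonal to $z_j$ for $j>t$, the vector

$$p_t:=\Pi_Sw_t=\sum_{j\in S,\ j\le t}\langle z_j,w_t\rangle z_j$$

is a function of the history $Y_{<t}$. The projection $\Pi_S$ itself depends on later messages, so group privacy does not apply to it directly. We handle this by chaining.

Let $J=\lceil2\log_2(250\Lambda T)\rceil$ and $\mathcal N_0=\{0\}$. For $1\le j\le J$, let $\mathcal N_j$ be a set of rank-$s$ orthogonal projections that approximates every such projection to within $2^{-j}$ in operator norm. We can take

$$|\mathcal N_j|\le(6\cdot2^j)^{sd}\le e^{3jsd}.$$

Indeed, the volume bound gives a $2^{-j-1}$-net of this size for the $d\times s$ matrices $U$ with orthonormal columns, and $U\mapsto UU^\top$ is 2-Lipschitz on them.

Partition the transcripts into measurable sets $\mathcal C_P$, for $P\in\mathcal N_J$, so that $\|\Pi_S-P\|\le2^{-J}$ on $\mathcal C_P$. This partition does not depend on $H$.

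We now run the method on artificial oracle answers. For a vector $v$ and a symmetric matrix $B$, write

$$[v,B]_t=\big(\tfrac12\langle v,w_t\rangle-\tau\langle e_1,w_t\rangle,\ \ v-\tau e_1,\ \ B\big).$$

The true answer is $[Hw_t,H]_t$. Let $\operatorname{clip}$ denote projection onto the ball of radius $2^{-J}$. Define four transcript laws:

| Law | Triple given to $M_t$ |
|---|---|
| $\mathbb P_H$ | $[Hw_t,\ H]_t$ |
| $\mathbb Q_{H,P}$ | $[Hw_t,\ H+\eta P]_t$ |
| $\mathbb Q'_{H,P}$ | $[Hw_t+\eta\operatorname{clip}(Pw_t-p_t),\ H+\eta P]_t$ |
| $\mathbb U_G$ | $[Gw_t-\eta p_t,\ G]_t$ |

Any triple that is not tame is replaced by $(0,0,0)$. Each triple is a function of the history, so all four are probability laws. For good $H$, no replacement occurs in the first three rows, because their gradients have norm at most $11\beta$ and their Hessians lie between $0$ and $10\beta I$.

**Lemma B.4.** *For every good $H$ and every measurable set $\mathcal A$ of transcripts,*

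$$\mathbb P_H(\mathcal A)\le2e^{-sd}+e^{h/10}\sum_{P\in\mathcal N_J}\mathbb U_{H+\eta P}(\mathcal A\cap\mathcal C_P).$$

*Proof.* **A tree of laws.** The root is $\mathbb P_H=\mathbb Q_{H,0}$. For $1\le j\le J$, level $j$ consists of the laws $\mathbb Q_{H,P}$ with $P\in\mathcal N_j$. The parent of such a law is indexed by some $P^-\in\mathcal N_{j-1}$ with $\|P-P^-\|\le2^{1-j}$. Each $\mathbb Q_{H,P}$ at level $J$ has one child, $\mathbb Q'_{H,P}$. At most $e^{3jsd}$ edges enter level $j$, for each $1\le j\le J+1$.

Put $\nu=n\eta\sqrt\rho/\Lambda$. By (2),

$$\nu=\frac{1120\mu\sqrt d}{\alpha\Lambda}\le\frac{1120c\sqrt{sd}}{T^2}.\tag{5}$$

In particular, $3+4\nu\le\sqrt{sd}$.

The positive and negative parts of $P-P^-$ each have rank at most $s\le r$. By Lemmas B.1 and A.1(c), and since $\rho\le1$, the endpoints of an edge entering level $j\le J$ are $(3+4\cdot2^{-j}\nu)$-close.

Along an edge entering level $J+1$, the Hessians agree and the gradients differ by at most $\eta2^{-J}$. Its endpoints are therefore $(3+\Lambda2^{-J}\nu)$-close. Since $\Lambda\le2^{J/2}$, the endpoints of every edge entering level $j$ are $\delta_j$-close, where

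$$\delta_j=3+4\cdot2^{-j/2}\nu\le\sqrt{sd}.$$

The same two lemmas show that every $\mathbb Q_{H,P}$ is $(3+2\nu)$-close to the root, and hence $\sqrt{sd}$-close to it.

**Bounding all likelihood ratios at once.** For an edge entering level $j$, consider the event

$$\log\frac{d(\text{parent})}{d(\text{child})}>\delta_j^2+2\delta_j\sqrt{10jsd}.$$

By the second bound in Lemma A.1(b), it has probability at most $e^{-10jsd}$ under the parent. By the first bound, it has probability at most $e^{sd-5jsd}$ under $\mathbb P_H$. The union $\mathcal B$ of these events therefore satisfies

$$\mathbb P_H(\mathcal B)\le\sum_{j\ge1}e^{3jsd+sd-5jsd}\le2e^{-sd}.$$

Outside $\mathcal B$, summing along the path to any leaf gives, almost surely,

$$\log\frac{d\mathbb P_H}{d\mathbb Q'_{H,P}}\le8\sqrt{sd}\sum_{j=1}^{J+1}\delta_j\sqrt j=O\big((\nu+J^{3/2})\sqrt{sd}\big).$$

The assumption on $d$ gives $J^{3/2}=O(C^{-1/2}\sqrt d/T^2)$. Together with (5), this bounds the right side by $O(c+C^{-1/2})\,sd/T^2$, which is at most $h/10$. Hence

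$$\mathbb P_H(\mathcal A)\le2e^{-sd}+e^{h/10}\sum_{P\in\mathcal N_J}\mathbb Q'_{H,P}(\mathcal A\cap\mathcal C_P).$$

**Identifying the leaves.** On $\mathcal C_P$, we have $\|Pw_t-p_t\|=\|(P-\Pi_S)w_t\|\le2^{-J}$ for every $t$, so clipping is inactive. Along every transcript in $\mathcal C_P$, the laws $\mathbb Q'_{H,P}$ and $\mathbb U_{H+\eta P}$ thus give the same triple to every mechanism. Coupling the two runs until their triples first differ shows that the laws agree on subsets of $\mathcal C_P$. ∎

### B.5 Proof of Theorem 4.1

Fix a block $S$. Suppose that $H$ is good and that some transcript lies in $\mathcal A_{H,S}\cap\mathcal C_P$.

Every matrix on the segment from $H+\eta\Pi_S$ to $H+\eta P$ is at least $\mu I$. Also, $P-\Pi_S$ has nuclear norm at most $2s2^{-J}$. Differentiating $\log\det$ along the segment gives

$$\big|\log\det(H+\eta P)-\log\det(H+\eta\Pi_S)\big|\le\frac\eta\mu\cdot2s2^{-J}\le\frac{0.08}b.$$

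Therefore $\log\det(H+\eta P)-\log\det H\ge0.6/b$. By (4) and $\theta q\le1/350$,

$$\log\frac{\pi(H+\eta P)}{\pi(H)}\ge\frac{0.3k}b-\frac{d\eta s}{2\beta}=(0.3-35\theta q)\,h\ge\frac h5.\tag{6}$$

Now integrate Lemma B.4 over good $H$. Apply (6) to each nonzero term, and substitute $G=H+\eta P$, which is a translation for fixed $P$. We obtain

$$
\begin{aligned}
\int_{\text{good}}\pi(H)\,\mathbb P_H(\mathcal A_{H,S})\,dH
&\le2e^{-sd}+e^{-h/10}\sum_{P\in\mathcal N_J}\int_{\text{good}}\pi(H+\eta P)\,\mathbb U_{H+\eta P}(\mathcal C_P)\,dH\\
&\le2e^{-sd}+e^{-h/10}\int\pi(G)\sum_{P\in\mathcal N_J}\mathbb U_G(\mathcal C_P)\,dG\\
&=2e^{-sd}+e^{-h/10}.
\end{aligned}
$$

Sum over the $b\le2T$ blocks and use Lemma B.3. The probability that $H$ is good and the excess loss is at most $\mu/2048$ is at most $2T(2e^{-sd}+e^{-h/10})$. Since $h\asymp sd/T^2$, this is at most $0.09$ when $C$ is large.

By Lemma B.2, $H$ is good with probability at least $0.9$. So for some good $H$, the excess loss is at most $\mu/2048$ with probability at most $0.1$. The same lemma supplies the dataset. ∎

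## C Appendix of Section 5

### C.1 Proof of Theorem 5.1

**Privacy.** In Algorithm 1, the query $tg_t+\frac{t^2}{A_t}H_te$ has sensitivity at most $(t+2\Lambda\|e\|)/n$, since $t^2/A_t\le2$. The vector $e$ is determined by earlier noisy outputs. Each inner step is thus $\rho/(NT)$-zCDP, and each iteration is $\rho/T$-zCDP.

In Algorithm 2, the Hessian has Frobenius sensitivity at most $\Lambda\sqrt r/n$. The matrix $\tilde H$ is the symmetrization of a Gaussian release with budget $\rho/2$. Each of the $2K$ gradient releases has budget $\rho/(4K)$. Neither argument assumes that $\ell$ is quadratic.

**A common inequality.** Now let $\ell$ be quadratic with Hessian $H$, and let $w^\star$ minimize it over $\mathcal W$. Put

$$\Delta_t=A_t\big(\ell(x_t)-\ell(w^\star)\big),\qquad F_t(u)=t\nabla\ell(X_t(u)).$$

For $u\in\mathcal W$ and $x=X_t(u)$, convexity gives

$$A_t\big(\ell(x)-\ell(w^\star)\big)-\Delta_{t-1}\le\big\langle\nabla\ell(x),\,A_{t-1}(x-x_{t-1})+t(x-w^\star)\big\rangle=\langle F_t(u),u-w^\star\rangle.\tag{7}$$

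Moreover, $\|F_t(u)\|\le t$ and $F_t(u)=F_t(v_{t-1})+\frac{t^2}{A_t}H(u-v_{t-1})$.

**Part (a).** Consider one inner step, and write $u=u_t^i$ and $v=v_{t-1}$. Conditionally on the past,

$$\mathbb E\|\xi\|^2\le NT\alpha^2\big(T^2+4\Lambda^2\|u-v\|^2\big).$$

Projection is nonexpansive, and $2\langle u-v,u-w^\star\rangle=\|u-v\|^2+\|u-w^\star\|^2-\|v-w^\star\|^2$. Therefore

$$
\begin{aligned}
\mathbb E\|u_t^{i+1}-w^\star\|^2\le{}&\|u-w^\star\|^2-\frac{2\gamma}N\langle F_t(u),u-w^\star\rangle+\frac{\|v-w^\star\|^2-\|u-w^\star\|^2}N\\
&-\frac{1-4\gamma^2\alpha^2\Lambda^2T}N\|u-v\|^2+\frac{(\gamma T+2)^2}{N^2}+\frac{\gamma^2\alpha^2T^3}N.
\end{aligned}
$$

The choice of $\gamma$ makes the $\|u-v\|^2$ term nonpositive. Define

$$\Phi_t=2\gamma\Delta_t+\|v_t-w^\star\|^2+\|u_t^N-w^\star\|^2.$$

Sum over $i$, and apply (7) and Jensen's inequality. This gives

$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+\frac{(\gamma T+2)^2}N+\gamma^2\alpha^2T^3\le\mathbb E\Phi_{t-1}+\frac2T.$$

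Since $\Phi_0\le2$, we get $2\gamma\,\mathbb E\Delta_T\le4$. The expected excess loss is at most $4/(\gamma T^2)=4\alpha+8\alpha\Lambda/T^{3/2}$.

**Parts (b) and (c).** Write $u=u_t$, $v=v_{t-1}$ and $v^+=v_t$. Let

$$y=t\tilde g_t+\tfrac{t^2}{A_t}\tilde H(u-v),\qquad y'=t\tilde g_t'.$$

First-order optimality in step 2 gives $u=\Pi_{\mathcal W}(v-\gamma y)$, whether or not that subproblem is convex. The two projection inequalities and Young's inequality give

$$
\begin{aligned}
2\gamma\langle y',v^+-w^\star\rangle&\le\|v-w^\star\|^2-\|v^+-w^\star\|^2-\|v^+-v\|^2,\\
2\gamma\langle y,u-v^+\rangle&\le\|v^+-v\|^2-\|u-v^+\|^2-\|u-v\|^2,\\
2\gamma\langle y'-y,u-v^+\rangle&\le\gamma^2\|y'-y\|^2+\|u-v^+\|^2.
\end{aligned}
$$

The left sides add up to $2\gamma\langle y',u-w^\star\rangle$. With $\epsilon=\|\tilde H-H\|$, we also have

$$\|y'-y\|^2\le2t^2\|\xi_t'-\xi_t\|^2+8\epsilon^2\|u-v\|^2.$$

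Here $\mathbb E\|\xi_t'-\xi_t\|^2=4K\alpha^2$ and $\|u-v\|\le2$. Moreover, $y'=F_t(u)+t\xi_t'$, and $\xi_t'$ is independent of $u$. Summing over $t$ and using (7) yields

$$2\gamma\,\mathbb E\Delta_K\le1+8\gamma^2\alpha^2K^4+4K\,\mathbb E(8\gamma^2\epsilon^2-1)_+.$$

In case (b), $8\gamma^2\epsilon^2\le\|\Xi\|^2/(9d)$. By (3),

$$\mathbb E\Big(\frac{\|\Xi\|^2}{9d}-1\Big)_+\le\int_{\sqrt d}^\infty\frac{2(2\sqrt d+x)}{9d}\,e^{-x^2/2}\,dx\le\frac1d\le\frac1K.$$

In case (c), $\epsilon=\|H\|\le1$, because $2Hw=\nabla\ell(w)-\nabla\ell(-w)$. The positive part then vanishes.

In both cases $2\gamma\,\mathbb E\Delta_K\le13$, so the expected excess loss is at most $13/(\gamma K^2)$. Substituting $\gamma$ and using $K\ge T/3$ proves the claims. ∎

### C.2 Proof of Theorem 5.2

The upper bounds follow from Theorem 5.1. For $T=1$, use part (a) and the trivial bound $2$ on the excess loss.

In both (i) and (ii), the assumptions imply $n\ge10d/r$ and $\alpha\le1$. Theorem 4.1, with the largest admissible $\mu$, gives

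$$\mathcal E_T=\Omega\big(T^{-2}\min\{\alpha\Lambda\sqrt s,\ r/d\}\big).$$

In (i), the first term attains this minimum. In (ii), we have $s=T$ and $r/d=1$.

It remains to show $\mathcal E_T=\Omega(\alpha)$. This is the standard bound for linear losses [BST14], and we include a proof for zCDP. Let $m=\min\{n,\lfloor\sqrt{d/\rho}/8\rfloor\}$, and let $v$ be a uniformly random unit vector. Take $m$ records equal to $-\langle v,w\rangle$ and let the rest be zero.

For each $v$, the output law is $(\sqrt d/8)$-close to the output law on the all-zero dataset. On that dataset, $\hat w$ is independent of $v$, so the spherical cap bound gives $\Pr[\langle v,\hat w\rangle\ge1/2]\le e^{-d/8}$. By Lemma A.1(b) and Jensen's inequality, the same event has probability at most $e^{d/64-d/16}\le1/2$ on the planted dataset.

The excess loss there equals $\frac mn(1-\langle v,\hat w\rangle)$. Its expectation is at least $m/(4n)\ge\alpha/64$. ∎
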